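\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Smooth Exact Penalty Functions for State Constraints\\ of Arbitrary Order: Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We find all exponents for which the Huyer--Neumaier penalty function
$J + \varepsilon^{-\alpha} \Delta + \lambda \varepsilon^{\sigma}$ is exact on a class of nonconvex optimal control
problems with state constraints. Here $\Delta$ is the squared $L^2$ norm of the constraint violation plus a terminal
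term. The system is control-affine, the control is unconstrained, the cost is strongly convex in the control with
quadratic growth, and the active constraints are positively linearly independent. If the terminal state is fixed, we
also assume normality and the independence condition in reversed time. No strictly feasible trajectory has to exist.
When the highest order of the constraints is $q$, the penalty function is exact for all such problems if and only if
$\sigma / \alpha \le \kappa_q$, where $\kappa_1 = 1$, $\kappa_2 = 2/3$ and $\kappa_q = 3/(2q)$ for $q \ge 3$. The
sharpness of the last exponent is shown by linear-quadratic problems whose solutions spiral out of a corner of the
constraint set and have no Lagrange multiplier of finite mass.
\end{abstract}

\section{Introduction}

An exact penalty function removes constraints from an optimization problem without changing its solutions. The
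classical examples are nonsmooth. Huyer and Neumaier \cite{HuyerNeumaier} added a variable $\varepsilon \ge 0$ and
obtained an exact penalty function that is smooth for $\varepsilon > 0$. Dolgopolik \cite{DolgopolikI} treated
$\varepsilon$ as a perturbation parameter. He characterized global exactness through the calmness of the resulting
optimal value function, and proved exactness in metric spaces under a linear error bound for the constraints.

One of the main applications of this penalty function \cite{LiYu, JiangLin} is to optimal control problems such as
\begin{equation} \label{Problem}
\begin{gathered}
  \min J(u) = \int_0^1 L(t, x, u) \, dt + \zeta(x(1)) \quad \text{subject to} \\
  \dot{x} = f(t, x, u) := a(t, x) + B(t, x) u, \quad x(0) = x_0, \\
  g_i(t, x(t)) \le 0 \quad \forall t \in [0, 1], \quad i = 1, \ldots, m,
\end{gathered}
\end{equation}
where the terminal state $x(1)$ is either free or fixed. Write $r_{\pm} = \max\{ \pm r, 0 \}$, and measure the violation
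of the state constraints by
$$
  \Delta(u) = \sum_{i = 1}^m \Big( \int_0^1 g_i(t, x(t))_+^2 \, dt + g_i(1, x(1))_+^2 \Big).
$$
The last term vanishes if the terminal state is fixed. Given $\alpha, \sigma > 0$, the penalty function is
\begin{equation} \label{PenFunc}
  F_{\lambda}(u, \varepsilon) = \begin{cases}
    J(u), & \text{if } \varepsilon = \Delta(u) = 0, \\
    J(u) + \varepsilon^{-\alpha} \Delta(u) + \lambda \varepsilon^{\sigma}, & \text{if } \varepsilon > 0, \\
    + \infty, & \text{otherwise}.
  \end{cases}
\end{equation}
Only the state constraints are penalized. The basic question is how $\alpha$ and $\sigma$ must be chosen for this
function to be exact.

The sufficient conditions of \cite{DolgopolikI} do not answer it, since state constraints have no linear error bound in
terms of $\sqrt{\Delta}$ in general. The analysis in \cite{LiYu, JiangLin} concerns finite dimensional
parametrizations of the control. In function space, \cite{DolgopolikOC} establishes exactness of the $L^{\infty}$ penalty
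term under Slater-type conditions. It covers $L^p$ terms for convex problems whose multipliers are assumed to lie in
$L^{p'}$, and for certain problems whose cost does not depend on the control. For first order constraints, multipliers
with bounded density were obtained in \cite{Hager}, and an exact integral penalty for variational problems in a smooth
domain was used in \cite{Cannarsa}. Rates for the quadratic penalty method were derived in \cite{Hintermuller} for convex
problems with a Slater point.

Slater's condition fails as soon as a prescribed endpoint lies on the boundary of the constraint set, as in take-off and
landing problems. The maximum principle may then degenerate; see \cite{ArutyunovAseev}, and \cite{Karamzin} for
constraints of higher order. We know of no earlier sharp result on exact penalization of higher order constraints in
this situation.

In this article we answer the question for costs that are strongly convex in $u$, with unconstrained controls, under the
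regularity condition of Definition~\ref{DefRegular}. For a free terminal state this condition is just pointwise positive
linear independence of the active constraints. Let $q$ be the highest order of the constraints, the order being the
number of differentiations in time needed for the control to appear. We prove that (\ref{PenFunc}) is exact on the whole
class if and only if $\sigma \le \kappa_q \alpha$, where
\begin{equation} \label{Kappa}
  \kappa_1 = 1, \qquad \kappa_2 = \frac{2}{3}, \qquad \kappa_q = \frac{3}{2q} \quad (q \ge 3).
\end{equation}
For instance, the choice $\alpha = 1$, $\sigma = 1/2$ always works up to order three, and can fail for order four. The
constraints may have different orders, and the endpoints may lie on the boundary. We assume no convexity in $x$, no
second order conditions, and nothing about the number of contacts with the boundary. It also follows that, for a free
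terminal state, regular solutions have Lagrange multipliers of finite mass when $q \le 2$, while for every $q \ge 3$ they
need not.

Several of our tools are known. Integrated multipliers are standard for higher order constraints
\cite{Hartl, BonnansHermant}. The interpolation argument that turns a bound on the mass of the multipliers into the
exponent $2/3$ is that of \cite{Hintermuller}. One step uses the hole-filling device of elliptic theory \cite{Widman}, and
self-similar and spiral extremals appear in \cite{Robbins, ZelikinBorisov}. The new ingredients are the estimate at a
boundary endpoint (Lemma~\ref{LemEndpoint}) and the examples showing that it cannot be improved.

Section~\ref{SctnOrder} contains the assumptions and these examples. In Section~\ref{SctnPerturbation} we estimate the
optimal value function of the perturbed problem. Global and local exactness, and the result on multipliers, are deduced
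in Section~\ref{SctnExactness}.

\section{Why Does the Order of a Constraint Matter?}
\label{SctnOrder}

Controls belong to $L^2(0, 1; \mathbb{R}^d)$, and $\nabla$ is the gradient in $x \in \mathbb{R}^n$. Let $\mathcal{U}$ be
the set of controls that satisfy the terminal condition, if there is one, and let $J^*$ be the optimal value of
(\ref{Problem}). The following assumptions are in force throughout.
\begin{enumerate}
\item The maps $a$, $B$, $g_i$ are $C^{\infty}$, one has $|a| + |B| \le C(1 + |x|)$, and $\zeta$ is $C^1$.

\item The maps $L$ and $L_x$ are continuous, $L_u$ is $C^1$, and for $x$ in any bounded set there are $c, C > 0$ such
that
$$
  c I \preceq L_{uu} \preceq C I, \quad |L_x| \le C(1 + |u|^2), \quad |L_{ut}| + |L_{ux}| \le C(1 + |u|).
$$

\item Problem (\ref{Problem}) is feasible, and $J(u) \to + \infty$ as $\| u \|_2 \to \infty$.

\item Put $g_{i,0} = g_i$ and $g_{i,j+1} = \partial_t g_{i,j} + \langle \nabla g_{i,j}, a \rangle$. There are integers
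$q_i \ge 1$ (the \textit{orders}) such that $B^T \nabla g_{i,j} \equiv 0$ for $j \le q_i - 2$.
\end{enumerate}
Set $q = \max_i q_i$ and $b_i = B^T \nabla g_{i, q_i - 1}$. Along any trajectory,
$$
  \frac{d^j g_i}{dt^j} = g_{i,j} \quad (j < q_i), \qquad
  \frac{d^{q_i} g_i}{dt^{q_i}} = g_{i,q_i} + \langle b_i, u \rangle.
$$
We use the following standard consequences of the assumptions. The maps $J$, $\Delta$ and $u \mapsto x(1)$ are $C^1$ on
$L^2$, and $J$ is bounded below. If $u_k \to u$ weakly, then the trajectories converge uniformly, and strong convexity
gives, for some $c > 0$,
\begin{equation} \label{LSC}
  J(u_k) \ge J(u) + c \| u_k - u \|_2^2 + o(1).
\end{equation}
In particular, optimal controls exist.

\begin{definition} \label{DefRegular}
A feasible control with trajectory $x$ is \textit{regular} if, for every $t \in [0, 1]$, the vectors $b_i(t, x(t))$ with
$g_i(t, x(t)) = 0$ are positively linearly independent. When the terminal state is fixed, two more conditions are
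required:
\begin{enumerate}
\item[(a)] the same independence holds for the vectors $(-1)^{q_i} b_i$;

\item[(b)] if $p$ has locally bounded variation on the open interval $(0, 1)$, $\nu_i \ge 0$ are locally finite measures
on $(0, 1)$ supported where $g_i = 0$, and
$$
  - dp = f_x^T p \, dt + \sum_i \nabla g_i \, d\nu_i, \qquad B^T p = 0 \quad \text{a.e.},
$$
then $p = 0$ a.e. and $\nu = 0$ (\textit{normality}).
\end{enumerate}
\end{definition}

\begin{remark} \label{RmkActuated}
Conditions (a) and (b) follow from the first condition for fully actuated systems $y^{(q)} = a_0 + B_0 u$, with $B_0$
invertible, state $x = (y, \ldots, y^{(q-1)})$ and constraints $g_i(t, y) \le 0$. Indeed, all orders equal $q$. Every
smooth compactly supported variation of $y$ solves the linearized system. Testing the equation in (b) with these
variations gives $\sum_i \nabla_y g_i \, d\nu_i = 0$, so $\nu = 0$. The last block of $p$ vanishes because $B^T p = 0$, and
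the equation then shows that the other blocks vanish one after another.
\end{remark}

We first show that the numbers (\ref{Kappa}) are natural barriers, even for convex problems with linearly independent
constraints.

\begin{theorem} \label{ThmLower}
Let $q \ge 1$ and $\kappa > \kappa_q$. For either type of terminal condition there is a problem with the dynamics
$y^{(q)} = B_0 u$, where $B_0$ is a constant invertible matrix, the constraints $y_j(t) \ge 0$, and the cost
$\frac{1}{2} \int_0^1 |u|^2 dt$ plus linear terms, that has the following property. If $u^*$ is its optimal control, then
there are $\mu_k \to +0$ and $u_k \in \mathcal{U}$ such that $u_k \to u^*$ uniformly and
\begin{equation} \label{Lower}
  \mu_k^{-\kappa} \Big( J(u_k) + \frac{\Delta(u_k)}{2 \mu_k} - J^* \Big) \to - \infty.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\chi \in C_c^{\infty}(0, 1)$ with $0 \le \chi \le 1$ and $\chi(1/2) = 1$. For $q = 1$ take
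$J = \int_0^1 (\dot{y}^2 / 2 + y) \, dt$ with zero boundary data. The solution is $y = 0$. For $y = - \mu \chi$ the
expression in parentheses in (\ref{Lower}) is at most $- \frac{\mu}{2} \int \chi + C \mu^2$, as required.

For $q \ge 2$ we prescribe the solution. Let $Q = B_0 B_0^T$ be positive definite, and let $z \in W^{q, \infty}(0, 1)$ be a
vector function with the following properties:
\begin{itemize}
\item $\nu = (-1)^q z^{(2q)}$ is a vector of nonnegative measures on $(0, 1)$, and $\int t^{q - 1/2} d\nu_j < \infty$;

\item $y^* = Q z$ satisfies $y_j^* \ge 0$, with equality on the support of $\nu_j$.
\end{itemize}
Take the boundary data from $y^*$, whose control is $u^* = B_0^T z^{(q)}$. One has
$$
  z^{(q)}(t) = \int_{(t, 1)} \frac{(r - t)^{q - 1}}{(q - 1)!} \, d\nu(r) + z_0(t),
$$
where $z_0$ is a polynomial of degree less than $q$. For $\xi \in W^{q,2}$ with zero initial data, the integral
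$\int \langle z_0, \xi^{(q)} \rangle \, dt$ is a linear function of the terminal data of $\xi$. Let $\zeta$ be the negative
of this function, and let $L = |u|^2 / 2$. By Fubini's theorem the trajectory $y^* + \xi$ has the cost
\begin{equation} \label{Expansion}
  J(u^*) + \int \langle \xi, d\nu \rangle + \frac{1}{2} \int_0^1 |B_0^{-1} \xi^{(q)}|^2 \, dt.
\end{equation}
The middle term is nonnegative when $y^* + \xi$ is feasible. Hence $u^*$ is the unique optimal control.

For $q = 2$ take $Q = 1$ and $z = (t - \frac{1}{2})^2 + |t - \frac{1}{2}|^3$, so that $\nu = 12 \delta_{1/2}$. For
$\xi = - \mu^{2/3} \chi$ the cost changes by $- 12 \mu^{2/3} + O(\mu^{4/3})$, while $\Delta \le 2 \mu^{5/3}$. This gives
(\ref{Lower}).

Now let $q \ge 3$. Choose $\gamma \in (q + 1, q + 2)$ so close to $q + 1$ that $(2\gamma - 2q + 1)/(2q) < \kappa$. Put
$$
  P(s) = (-1)^q s (s - 1) \cdots (s - 2q + 1), \quad \text{so that} \quad (-1)^q (t^s)^{(2q)} = P(s) \, t^{s - 2q}.
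$$
Exactly $q - 2$ roots of $P$ exceed $\gamma$. Therefore $P(\gamma) > 0$, and the continuous argument
$$
  \arg P(\gamma + i\omega) = \sum_{j = 0}^{2q - 1} \arg(\gamma - j + i \omega) - q \pi
$$
runs from $-2\pi$ to $0$ as $\omega$ runs from $0$ to $+\infty$. It thus crosses $-\pi$. With
$Z(\omega) = 1 / P(\gamma + i \omega)$, we get an interval $[\omega_1, \omega_2] \subset (0, \infty)$ on which
$\re Z < 0$ and at whose ends $\im Z$ has opposite signs.

Let $\omega \in [\omega_1, \omega_2]$, $N \ge 3$, and $\psi_j = 2 \pi j / N$ for $j = 0, \ldots, N - 1$. For a number $c_0$
to be chosen, define
$$
  Y(\psi) = \frac{1}{N} \sum_{l \in \mathbb{Z}} \frac{e^{i l \psi}}{P(\gamma + i l \omega)}, \qquad
  z_j(t) = t^{\gamma} Y(\omega \ln t - \psi_j),
$$
$$
  Q_{jl} = \delta_{jl} + c_0 + \cos(\psi_j - \psi_l).
$$
The function $Y$ is real, periodic and of class $C^{2q - 2}$, so $z \in W^{q,\infty}$ has zero initial data. The matrix
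$Q$ is positive definite if $c_0 > 0$. Termwise differentiation and Poisson's summation formula give
$$
  \nu_j = (-1)^q z_j^{(2q)} = \frac{2\pi}{N \omega} \sum_r r^{\gamma - 2q + 1} \delta_r,
$$
where $r \in (0, 1)$ runs over the points with $\omega \ln r - \psi_j \in 2 \pi \mathbb{Z}$. These measures are
nonnegative and integrate $t^{q - 1/2}$. Moreover, $y_j^*(t) = t^{\gamma} S(\omega \ln t - \psi_j)$, where
$S = Y + c_0 S_0 + S_1$ and
$$
  S_j(\psi) = \re \sum_{l \equiv j \ (\mathrm{mod}\ N)} \frac{e^{i l \psi}}{P(\gamma + i l \omega)}, \quad j = 0, 1.
$$
It remains to arrange that $S \ge 0$ and $S(0) = 0$.

As $N \to \infty$, one has $Y \to 0$, $S_0 \to 1 / P(\gamma)$ and $S_1 \to \re (Z e^{i \psi})$ in $C^2$, uniformly in
$\omega \in [\omega_1, \omega_2]$. For large $N$, define $c_0$ as a continuous function of $\omega$ by the equation
$S(0) = 0$. Then $c_0 \to - P(\gamma) \re Z > 0$ and $S'(0) \to - \im Z$ uniformly. By the intermediate value theorem
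there is $\omega = \omega_N$ for which also $S'(0) = 0$. Along a subsequence $\omega_N \to \omega_*$ with
$\im Z(\omega_*) = 0$, and so
$$
  S \to |Z(\omega_*)| (1 - \cos \psi) \quad \text{in } C^2.
$$
Since $S(0) = S'(0) = 0$, it follows that $S \ge 0$ for some large $N$. Fix this $N$ and the corresponding $\omega$ and
$c_0$.

Finally, let $\tau \to 0$ run over the atoms of $\nu_0$. Let the component of $\xi$ with index $0$ be
$- \theta \tau^{\gamma} \chi(t / (2\tau))$, and let its other components vanish. Then $\xi^{(q)} \to 0$ uniformly. By
(\ref{Expansion}), the corresponding control satisfies
\begin{equation} \label{SpiralGain}
  J - J^* \le (- c \theta + C \theta^2) \tau^{2\gamma - 2q + 1}, \qquad \Delta \le C \theta^2 \tau^{2 \gamma + 1},
\end{equation}
with $c, C > 0$ independent of $\theta > 0$ and $\tau$. For a small fixed $\theta$ and $\mu = \tau^{2q}$, the expression in
parentheses in (\ref{Lower}) is at most $- c' \mu^{(2\gamma - 2q + 1)/(2q)}$ with $c' > 0$. The choice of $\gamma$ yields
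(\ref{Lower}).
\end{proof}

\begin{remark} \label{RmkNoMultiplier}
For $q \ge 3$ the variations in (\ref{SpiralGain}) violate the constraints by at most $\theta \tau^{\gamma}$, while
$2\gamma - 2q + 1 < \gamma$. Thus even the penalty function $J + \lambda \max_{i, t} g_i(t, x(t))_+$ is not exact for any
$\lambda$. Since the problem is convex, it has no Lagrange multiplier of finite mass.
\end{remark}

\section{Calmness of a Perturbed Optimal Control Problem}
\label{SctnPerturbation}

As in \cite{DolgopolikI}, we study $F_{\lambda}$ through the perturbed problem
\begin{equation} \label{Perturbed}
  \min \; J(u) + \frac{\Delta(u)}{2\mu} \quad \text{subject to} \quad u \in \mathcal{U},
\end{equation}
where $\mu > 0$. By (\ref{LSC}) it has a solution. Denote its optimal value by $h(\mu)$. Most of this section is devoted
to the following estimate.

\begin{proposition} \label{PrpViolation}
Let $\mu_k \to +0$, and let $u_k$ be local minimizers of (\ref{Perturbed}) with $\mu = \mu_k$ that converge weakly to a
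regular feasible control. Then $\Delta(u_k) = O(\mu_k^{1 + \kappa_q})$.
\end{proposition}

Until the proposition is proved, we assume its hypotheses, take $k$ large and omit it from the notation. Constants
$c, C > 0$ and all bounds are independent of $k$. For vectors indexed by the constraints, $|\cdot|$ is the $\ell_1$ norm.

Put $s_i(t) = - g_i(t, x(t))$ and $\nu_i = (s_i)_- / \mu$. By the Lagrange multiplier rule there are
$\lambda_0 \in \{ 0, 1 \}$ and an absolutely continuous function $p$, not both zero, such that
\begin{equation} \label{Adjoint}
  - \dot{p} = f_x^T p + \lambda_0 \Big( L_x + \sum_i \nu_i \nabla g_i \Big), \qquad \lambda_0 L_u + B^T p = 0.
\end{equation}
If the terminal state is free, then $\lambda_0 = 1$ and $p(1) = \nabla \zeta + \sum_i \nu_i(1) \nabla g_i$. If it is fixed,
then $\nu(1) = 0$. When $\lambda_0 = 1$, the second equation expresses $u$ as a $C^1$ function of $(t, x, p)$, so $u$ is
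$C^1$.

The trajectories converge uniformly to a regular one. By compactness of $[0, 1]$ there is $\delta \in (0, 1/4)$ such that
every interval of length at most $\delta$ admits an index set $I$ for which, on this interval,
\begin{equation} \label{Independence}
  \nu_i = 0 \quad (i \notin I), \qquad \Big| \sum_{i \in I} w_i b_i \Big| \ge c |w| \quad \forall w \ge 0.
\end{equation}
Suppose that $\lambda_0 = 1$. On such an interval $[t_0, t_1]$ define
\begin{equation} \label{Integrated}
  \eta_{i,j}(t) = \int_t^{t_1} \frac{(r - t)^j}{j!} \nu_i(r) \, dr, \quad \eta_i = \eta_{i, q_i - 1}, \quad
  \tilde{p} = p - \sum_i \sum_{j < q_i} \eta_{i,j} \nabla g_{i,j}.
\end{equation}
The chain rule gives $(\frac{d}{dt} + f_x^T) \nabla g_{i,j} = \nabla ( \partial_t g_{i,j} + \langle \nabla g_{i,j}, f \rangle)$.
When $\frac{d}{dt} + f_x^T$ is applied to $\tilde{p}$, the sum over $j$ therefore telescopes, and (\ref{Adjoint}) becomes
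\begin{equation} \label{AltAdjoint}
\begin{gathered}
  - \dot{\tilde{p}} = f_x^T \tilde{p} + L_x + \sum_i \eta_i \nabla \big( g_{i,q_i} + \langle b_i, u \rangle \big), \\
  L_u + B^T \tilde{p} + \sum_i \eta_i b_i = 0.
\end{gathered}
\end{equation}
The second equation and (\ref{Independence}) imply that $|\eta| \le C(1 + |u| + |\tilde{p}|)$. The first one then gives
$|\dot{\tilde{p}}| \le C (1 + |u|) |\tilde{p}| + C (1 + |u|^2)$. As $\| u \|_2 \le C$, Gronwall's inequality yields
\begin{equation} \label{Propagation}
  \max_{[t_0, t_1]} |\tilde{p}| + \| \eta \|_{L^2(t_0, t_1)} \le C \big( 1 + |\tilde{p}(t_1)| \big).
\end{equation}

\begin{lemma} \label{LemInterior}
One has $\lambda_0 = 1$ and $|\nu(1)| \le C$. For every $r \in (0, 1/2)$, the quantities $\max |p|$ and $\int |\nu| \, dt$
are bounded on $[r, 1]$ if the terminal state is free, and on $[r, 1 - r]$ if it is fixed.
\end{lemma}

\begin{proof}
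Let $\lambda_0 = 1$. One has $\tilde{p}(t_1) = p(t_1)$ and
$\int_{t_0}^{t_1} \eta_i \, dt = \int_{t_0}^{t_1} (t - t_0)^{q_i} \nu_i \, dt / q_i!$. Hence, for each fixed
$t' \in (t_0, t_1)$, inequality (\ref{Propagation}) bounds $\int |\nu| \, dt$ on $[t', t_1]$ by a constant times
$1 + |p(t_1)|$. By (\ref{Integrated}) the same is true of $\max |p|$. This bound can be carried to the left through
finitely many overlapping intervals.

If the terminal state is free, start with $t_1 = 1$, and on this first interval add $\nu_i(1) (1 - t)^j / j!$ to
$\eta_{i,j}$. Relations (\ref{AltAdjoint}) and (\ref{Propagation}) remain valid, and now $\tilde{p}(1) = \nabla \zeta$ is
bounded. This bounds $\nu(1)$ as well, and proves the lemma in the free case.

Let the terminal state be fixed. Reversal of time replaces $b_i$ by $(-1)^{q_i} b_i$, so by condition (a) the bound can
also be carried to the right. Thus $\max |p|$ and $\int \lambda_0 |\nu| \, dt$ on $[r, 1 - r]$ are at most
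$C_r (\lambda_0 + |p(1/2)|)$. For $\lambda_0 = 0$ this follows directly from (\ref{Adjoint}), and then $p(1/2) \ne 0$.

Suppose that, along a subsequence, $\lambda_0 = 0$ or $|p(1/2)| \to \infty$. Divide the pair $(p, \lambda_0 \nu \, dt)$ by
$|p(1/2)|$. By Helly's theorem and weak$^*$ compactness, a further subsequence converges on compact subintervals of
$(0, 1)$. Since $f_x$ converges weakly in $L^2$, the limit satisfies the conditions in (b), and hence is zero. But then
the normalized functions $p$ tend to zero a.e., and their variation near $1/2$ tends to zero. This contradicts the
normalization.
\end{proof}

We turn to the initial time. If the numbers $g_{i,j}(0, x_0)$, $j < q_i$, are not all zero, then the first nonzero one is
negative, because the problem is feasible. After decreasing $\delta$, one then has $\nu_i = 0$ on $[0, \delta]$. So the set
$I$ for the interval $[0, \delta]$ can be chosen in such a way that
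\begin{equation} \label{ZeroJets}
  s_i(0) = \dot{s}_i(0) = \ldots = s_i^{(q_i - 1)}(0) = 0 \quad \forall i \in I.
\end{equation}
On $[0, \delta]$ we consider only indices from $I$, and we may suppose that $I \ne \emptyset$. Take $\eta$ from
(\ref{Integrated}) with $t_1 = \delta$, and put
$$
  v_i = s_i^{(q_i)}, \quad V(t) = \eta(0) - \eta(t), \quad E(t) = |V(t)| + t, \quad \rho = \mu^{1/(2q)}.
$$
The functions $V_i$ are nonnegative and nondecreasing. More precisely,
\begin{equation} \label{VFormula}
  V_i(t) = \int_0^{\delta} \phi_i \Big( \frac{t}{r} \Big) \frac{r^{q_i - 1} \nu_i(r)}{(q_i - 1)!} \, dr, \qquad
  \phi_i(z) = \begin{cases} 1 - (1 - z)^{q_i - 1}, & z < 1, \\ 1, & z \ge 1. \end{cases}
\end{equation}
If $q_i \ge 2$, then $z \le \phi_i(z) \le q z$ on $[0, 1]$.

\begin{lemma} \label{LemEndpoint}
The functions $\eta$ and $u$ are bounded on $[0, \delta]$, and $|v(t) - v(0)| \le C E(t)$ there. Furthermore,
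$$
  E(t) \le C t \quad \forall t \in [\rho, \delta], \qquad v_i(t) \ge - C \rho \quad \forall t \in [0, \rho].
$$
\end{lemma}

\begin{proof}
\textit{Step 1: an energy inequality.} Let $L^*$ be the Legendre transform of $L$ in $u$. Define
$$
  H(w) = L^* \Big( 0, x_0, - B^T \tilde{p}(0) - \sum_i w_i b_i \Big) - \sum_i w_i g_{i,q_i},
$$
with $B$, $b_i$ and $g_{i,q_i}$ evaluated at $(0, x_0)$. By Lemma~\ref{LemInterior} and (\ref{Propagation}), both
$\max |\tilde{p}|$ and $\| \eta \|_2$ are bounded. Therefore $H'(0)$ and $H''$ are bounded, and $H''$ is equicontinuous on
bounded sets. By (\ref{Independence}), one has $\langle H'' w, w \rangle \ge c |w|^2$ for $w \ge 0$, at every point.

Solve the second equation in (\ref{AltAdjoint}) for $u$, and substitute the result into
$v_i = - g_{i,q_i} - \langle b_i, u \rangle$. The bounds on $L_{uu}$, $L_{ut}$ and $L_{ux}$ give
\begin{equation} \label{Freezing}
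  |v(t) - H'(\eta(t))| \le C \big( t + |x(t) - x_0| \big) \big( 1 + |\eta(t)| \big) + C |\tilde{p}(t) - \tilde{p}(0)|.
\end{equation}

For $T \in (0, \delta]$, let $\eta^T$ be defined as $\eta$ with $\nu$ replaced by $\nu 1_{[0, T]}$. Its components are
nonincreasing and vanish for $t \ge T$. By (\ref{ZeroJets}) and integration by parts,
$$
  - \int_0^T v_i \, \dot{\eta}_i^T \, dt = \int_0^T \dot{s}_i \, \nu_i \, dt = - \frac{s_i(T)_-^2}{2 \mu} \le 0.
$$
Let $z$ be any constant vector, $W = \eta^T(0)$ and $e = v - H'(z + \eta^T)$. Summation over $i$ gives
$H(z + W) - H(z) \le |W| \max_{[0, T]} |e|$. The left-hand side is at least $\langle H'(z), W \rangle + c |W|^2$, and
$W \ge 0$. Consequently,
\begin{equation} \label{Energy}
  |\eta^T(0)| \le C \Big( |H'(z)_-| + \max_{[0, T]} |v - H'(z + \eta^T)| \Big).
\end{equation}

One has $|x(t) - x_0| \le C t^{1/2}$ and, by monotonicity, $|\eta(t)| \le C t^{-1/2}$. So the right-hand side of
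(\ref{Freezing}) is bounded, and (\ref{Energy}) with $T = \delta$, $z = 0$ shows that $|\eta| \le C$. By (\ref{AltAdjoint}),
the functions $u$, $\dot{x}$ and $\dot{\tilde{p}}$ are then bounded. Now (\ref{Freezing}) improves to
\begin{equation} \label{Frozen}
  |v(t) - H'(\eta(t))| \le C t, \quad \text{whence} \quad |v(t) - v(0)| \le C E(t).
\end{equation}

\textit{Step 2: approximate feasibility.} Introduce the weighted mean
$$
  \overline{v}(t) = (q + 1) \, t^{-q-1} \int_0^t (t - r)^q v(r) \, dr,
$$
and put $D(t) = \max_i \max_{[0, t]} (v_i)_-$. Integrating by parts $q_i$ times, one gets
$$
  \overline{v}_i(t) \ge - C t^{- q_i - 1} \int_0^t s_i(r)_- \, dr.
$$
For $r \le t$ one has $s_i(r)_- \le D(t) r^{q_i}$, while (\ref{VFormula}) gives
$\int_0^t r^{q_i - 1} s_i(r)_- \, dr \le C \mu E(t)$. Let $\omega \in (0, 1)$. Use the first bound on $[0, \omega t]$ and the
second on $[\omega t, t]$. Since $\mu t^{- 2 q_i} \le (\rho / t)^{2q}$, this yields
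\begin{equation} \label{Split}
  \overline{v}_i(t) \ge - C \omega D(t) - C \omega^{-q} (\rho / t)^{2q} E(t).
\end{equation}
By (\ref{Frozen}), $|v_i(r) - \overline{v}_i(t)| \le C E(t)$ for $r \le t$. Taking a small fixed $\omega$ in (\ref{Split}),
we obtain
\begin{equation} \label{NegativePart}
  D(t) \le C E(t) \quad \forall t \in [\rho, \delta].
\end{equation}
Substitute this into (\ref{Split}). It follows that for every $\theta > 0$ and all $\Lambda \ge \Lambda(\theta)$,
\begin{equation} \label{Feasibility}
  \overline{v}_i(t) \ge - \theta E(t) \quad \forall t \in [\Lambda \rho, \delta].
\end{equation}

\textit{Step 3: decay.} We show that for every $\theta > 0$ and all $\Lambda \ge \Lambda'(\theta)$,
\begin{equation} \label{Decay}
  E(t / \Lambda) \le \theta E(t) \quad \forall t \in [\Lambda \rho, \delta].
\end{equation}
Let (\ref{Feasibility}) hold with a small $\theta_0$ and a large $\Lambda_0 \ge 1$. Take $t \in [\Lambda_0 \rho, \delta]$ and
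$T = t / \Lambda_0$. Put $W = \eta^T(0)$ and $z = \eta(0) - W$. Let $\tilde{V}$ be the part of the integral
(\ref{VFormula}) over $r > T$, and let $R = |\tilde{V}(t)| + t$. Then
$$
  \eta = z + \eta^T - \tilde{V}, \qquad E(t) = |W| + R.
$$
By (\ref{Frozen}), $|v - H'(z + \eta^T)| \le C R$ on $[0, t]$. As $\eta^T$ vanishes on $[T, t]$, averaging gives
$|\overline{v}(t) - H'(z)| \le C R + C |W| / \Lambda_0$. Now (\ref{Feasibility}) and (\ref{Energy}) imply that
$$
  |W| \le C \big( \theta_0 (|W| + R) + R + |W| / \Lambda_0 \big),
$$
with $C$ independent of $\theta_0$ and $\Lambda_0$. Fix these two numbers so that the terms with $|W|$ on the right can be
absorbed. Then $E(t) \le C R$.

There is $c_1 < 1$ such that $\phi_i(y / 2) \le c_1 \phi_i(y)$ for all $y \in [0, 1]$ and all $i$. Hence
$|\tilde{V}(T/2)| \le c_1 |\tilde{V}(T)| \le c_1 |\tilde{V}(t)|$. Since $V - \tilde{V}$ is nondecreasing,
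$$
  E(t) - E(T/2) \ge (1 - c_1) |\tilde{V}(t)| + t / 2 \ge c E(t).
$$
Thus $E(t / (2 \Lambda_0)) \le (1 - c) E(t)$, and iteration gives (\ref{Decay}).

\textit{Step 4: the linear bound.} Let $Q = H''(\eta(0))$, and let $\theta > 0$ be chosen below. By (\ref{Decay}) with
$t = \delta$, the function $E$ is uniformly small near zero. So (\ref{Frozen}) and the equicontinuity of $H''$ provide
$\delta_1 \in (0, \delta]$, depending on $\theta$ but not on $k$, such that
\begin{equation} \label{Linearized}
  |v(r) - v(0) + Q V(r)| \le \theta E(r) + C r \quad \forall r \in [0, \delta_1].
\end{equation}
Define
$$
  \tau_i = \sup \{ t \le \delta \mid s_i \ge 0 \text{ on } [0, t] \}, \qquad K_i = \sup_{0 < t \le \delta} \frac{V_i(t)}{t},
  \qquad \Phi(t) = \frac{E(t)}{t}.
$$
Each $K_i$ is finite, since $V_i$ is $C^1$.

Let $t \in [\Lambda \rho, \delta_1]$ and $I_t = \{ i \mid \tau_i < t / \Lambda \}$. If $i \in I_t$, then $s_i$ takes a negative
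value on $[0, t / \Lambda]$, and by (\ref{ZeroJets}) so does $v_i$. Hence $v_i(0) \le C E(t / \Lambda)$. By (\ref{Decay}) we
can fix $\Lambda \ge 2$ so large that $v_i(0) \le \theta E(t)$ and (\ref{Feasibility}) holds. Averaging (\ref{Linearized}),
one obtains for the vector $w = \overline{V}(t) \ge 0$ that
$$
  (Q w)_i \le 3 \theta E(t) + C t \quad \forall i \in I_t.
$$
Multiply by $w_i$, sum over $I_t$, and use the positivity of $Q$ on nonnegative vectors. This gives
$$
  \sum_{i \in I_t} w_i \le C \Big( \theta E(t) + t + \sum_{j \notin I_t} w_j \Big).
$$
Here $w_j \le V_j(t) \le K_j t$ and $|w| \ge 2^{-q-1} |V(t/2)|$, and $C$ does not depend on $\theta$. For a sufficiently small
$\theta$, which we now fix, it follows that
\begin{equation} \label{Recursion}
  \Phi(t/2) \le \frac{1}{2} \Phi(t) + C \Big( 1 + \sum_{j \notin I_t} K_j \Big) \quad
  \forall t \in [\Lambda \rho, \delta_1].
\end{equation}

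Let $r \in [\rho, \delta]$. We claim that
\begin{equation} \label{Induction}
  \max_{[r, \delta]} \Phi \le C \Big( 1 + \sum_{j \colon \tau_j > r} K_j \Big).
\end{equation}
If $\Lambda r \ge \delta_1$, this holds because $E$ is bounded. Otherwise apply (\ref{Recursion}) for
$t \in (\Lambda r, \delta_1]$, where $j \notin I_t$ implies $\tau_j > r$. As $\Phi \le C$ on $[\delta_1 / 2, \delta]$, taking
the supremum gives the required bound on $(\Lambda r / 2, \delta]$. It extends to $[r, \delta]$ since $E$ is nondecreasing.

Next, $\nu_j = 0$ on $[0, \tau_j]$. So for $0 < t < \tau_j$ formula (\ref{VFormula}) gives
$V_j(t) / t \le q V_j(\tau_j) / \tau_j$, the left-hand side being zero if $q_j = 1$. If $\tau_j > \rho$, then
(\ref{Induction}) with $r = \tau_j$ yields
$$
  K_j \le q \max_{[\tau_j, \delta]} \Phi \le C \Big( 1 + \sum_{l \colon \tau_l > \tau_j} K_l \Big).
$$
There are at most $m$ indices. Taking them in decreasing order of $\tau_j$, we find that $K_j \le C$ whenever
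$\tau_j > \rho$. Now (\ref{Induction}) with $r = \rho$ shows that $E(t) \le C t$ on $[\rho, \delta]$, and
(\ref{NegativePart}) gives $D(\rho) \le C \rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PrpViolation}]
If the terminal state is fixed, then Lemma~\ref{LemEndpoint} also applies to $[1 - \delta, 1]$ after reversal of time, and
this interval is treated below in the same way as $[0, \delta]$. Let $\mathcal{M}$ be the remaining part of $[0, 1]$, on
which $p$ and $\int |\nu| \, dt$ are bounded by Lemma~\ref{LemInterior}. By the two lemmas $u$ is bounded on $[0, 1]$, so
the functions $s_i$ are uniformly Lipschitz. The terminal part of $\Delta$ is $\mu^2 \sum_i \nu_i(1)^2 \le C \mu^2$. It
therefore suffices to show that
\begin{equation} \label{Goal}
  \int_0^1 \nu_i \, (s_i)_- \, dt \le C \mu^{\kappa_q} \quad \forall i.
\end{equation}
If $q_i = 1$, then $\int_0^1 \nu_i \, dt \le C$, since $\eta_i$ is bounded. If $i \in I$ and $q_i \ge 2$, then
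Lemma~\ref{LemEndpoint} and (\ref{VFormula}) with $t = \rho$ give
\begin{equation} \label{Masses}
  \int_0^{\rho} t^{q_i - 1} \nu_i \, dt \le C \rho, \quad \int_{\rho}^{\delta} t^{q_i - 2} \nu_i \, dt \le C, \quad
  s_i(t)_- \le C \rho \, t^{q_i} \quad (t \le \rho).
\end{equation}

\textit{The case $q \ge 3$.} Here $\mu^{\kappa_q} = \rho^3$. A nonnegative function $\psi$ with bounded Lipschitz constant
on an interval of length $r$ satisfies
\begin{equation} \label{Interpolation}
  \max \psi \le C \Big( \int \psi \Big)^{1/2} + \frac{C}{r} \int \psi.
\end{equation}
On $\mathcal{M}$ one has $\int (s_i)_- \le C \mu$, whence $(s_i)_- \le C \mu^{1/2} \le C \rho^3$. This estimates the part of
(\ref{Goal}) over $\mathcal{M}$. If $q_i = 1$, the same argument works on all of $[0, 1]$.

Let $i \in I$ and $q_i \ge 2$. By (\ref{Masses}), the integral over $[0, \rho]$ is at most $C \rho^3$. Taylor's formula gives
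$$
  \frac{s_i(t)}{t^{q_i}} = \frac{v_i(0)}{q_i!}
  + \frac{1}{t^{q_i}} \int_0^t \frac{(t - r)^{q_i - 1}}{(q_i - 1)!} \big( v_i(r) - v_i(0) \big) \, dr.
$$
The derivative of this function is at most $C E(t) / t \le C$ in absolute value on $[\rho, \delta]$. Apply
(\ref{Interpolation}) to $\psi = t^{-q_i} (s_i)_-$ on an interval $[r, 2r] \subset [\rho, \delta]$. By (\ref{Masses}) one has
$\int \psi \le C \mu r^{2 - 2 q_i}$, and $\mu^{1/2} \le r^{q_i}$. Hence $\psi \le C \mu^{1/2} r^{1 - q_i}$. Thus
$s_i(t)_- \le C \rho^q t$ on $[\rho, \delta]$, and
$$
  \int_{\rho}^{\delta} \nu_i \, (s_i)_- \, dt \le C \rho^q \max_{[\rho, 1]} t^{3 - q_i}
  \int_{\rho}^{\delta} t^{q_i - 2} \nu_i \, dt \le C \rho^3.
$$

\textit{The case $q \le 2$.} If $q_i = 2$, then $\mu = \rho^4$, and the last two bounds in (\ref{Masses}) show that
$\int_0^{\delta} \nu_i \, dt \le C$. So all integrals $\int_0^1 \nu_i \, dt$ are bounded, and by (\ref{Adjoint}) so is $p$.

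Let $q_i = 2$ and $M = \max (s_i)_-$. At both endpoints $(s_i)_- \le C \mu$. Either $M \le 2 C \mu$, or the maximum is
attained at an interior point and $(s_i)_- < M/2$ at the endpoints. In the latter case, as $|\ddot{s}_i| \le C$, one has
$(s_i)_- \ge M/2$ on an interval of length $c \sqrt{M}$, and so $M^{3/2} \le C \mu$. In both cases $M \le C \mu^{2/3}$, which
proves (\ref{Goal}).

Finally, let $I_1 = \{ i \mid q_i = 1 \}$. Differentiation of $L_u + B^T p = 0$ gives
$L_{uu} \dot{u} = \sum_{j \in I_1} \nu_j b_j + O(1)$. For $i \in I_1$ one has
$- \ddot{s}_i = \langle b_i, \dot{u} \rangle + O(1)$. By (\ref{Independence}),
$$
  c \sum_{i \in I_1} \nu_i^2 \le - \sum_{i \in I_1} \nu_i \ddot{s}_i + C |\nu|.
$$
Moreover, since $\nu_i(0) = 0$,
$$
  - \int_0^1 \nu_i \ddot{s}_i \, dt = - \nu_i(1) \dot{s}_i(1) - \frac{1}{\mu} \int_{\{ s_i < 0 \}} \dot{s}_i^2 \, dt \le C.
$$
Hence $\int_0^1 \nu_i (s_i)_- \, dt = \mu \int_0^1 \nu_i^2 \, dt \le C \mu$ for $i \in I_1$.
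\end{proof}

In the terminology of \cite{DolgopolikI}, the next result says that $h$ is $\beta$-calm from below at zero with
$\beta(\mu) = \mu^{\kappa_q}$. It is also the worst-case rate of convergence of the optimal values in the quadratic penalty
method, as Theorem~\ref{ThmLower} shows.

\begin{theorem} \label{ThmCalm}
Let every optimal control of (\ref{Problem}) be regular. Then there is $C > 0$ such that
$$
  0 \le J^* - h(\mu) \le C \min \{ 1, \mu^{\kappa_q} \} \quad \forall \mu > 0.
$$
\end{theorem}

\begin{proof}
Let $u_{\mu}$ solve (\ref{Perturbed}). As $h(\mu) \le J^*$, these controls are bounded in $L^2$ and
$\Delta(u_{\mu}) = O(\mu)$. By (\ref{LSC}), their weak cluster points as $\mu \to 0$ are optimal for (\ref{Problem}), and
$h(\mu) \to J^*$. Proposition~\ref{PrpViolation} applies to a subsequence of any sequence $\mu_k \to 0$. Therefore
$\Delta(u_{\mu}) \le C \mu^{1 + \kappa_q}$ for all small $\mu$, and
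$$
  h(\mu / 2) \le J(u_{\mu}) + \frac{\Delta(u_{\mu})}{\mu} \le h(\mu) + C \mu^{\kappa_q}.
$$
Summing these inequalities for $\mu, \mu/2, \mu/4, \ldots$ proves the assertion for small $\mu$. For the other $\mu$ it holds
because $J$ is bounded below.
\end{proof}

\section{Exact Penalization of State Constraints}
\label{SctnExactness}

We minimize $F_{\lambda}$ over $\mathcal{U} \times [0, +\infty)$. Local minima are understood in the $L^2$ norm. We call
$F_{\lambda}$ \textit{globally exact} if, for all large $\lambda$, its global minimizers are precisely the pairs $(u^*, 0)$
with $u^*$ optimal for (\ref{Problem}). It is \textit{exact at} a local minimizer $u^*$ if $(u^*, 0)$ is a local minimizer
of $F_{\lambda}$ for all large $\lambda$.

\begin{theorem} \label{ThmMain}
Let $q \ge 1$ and $\alpha, \sigma > 0$. Consider the problems (\ref{Problem}) that satisfy the assumptions of
Section~\ref{SctnOrder}, have highest order $q$, and have only regular optimal controls.
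\begin{enumerate}
\item If $\sigma \le \kappa_q \alpha$, then $F_{\lambda}$ is globally exact for each of them.

\item If $\sigma > \kappa_q \alpha$, then for either type of terminal condition there is a time-invariant linear-quadratic
problem among them for which $F_{\lambda}$ is not even exact at the unique optimal control.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\sigma \le \kappa_q \alpha$, then $\min\{ 1, \varepsilon^{\alpha \kappa_q} \} \le \varepsilon^{\sigma}$ for all
$\varepsilon > 0$. By Theorem~\ref{ThmCalm},
$$
  F_{\lambda}(u, \varepsilon) \ge h(\varepsilon^{\alpha} / 2) + \lambda \varepsilon^{\sigma}
  \ge J^* + (\lambda - C) \varepsilon^{\sigma}.
$$
For $\lambda > C$ this exceeds $J^*$, which proves the first statement.

For the second one, apply Theorem~\ref{ThmLower} with $\kappa = \sigma / \alpha$. All feasible controls of that problem are
regular by Remark~\ref{RmkActuated}. Put $\varepsilon_k = (2 \mu_k)^{1/\alpha}$. By (\ref{Lower}), for every $\lambda$ one has
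$F_{\lambda}(u_k, \varepsilon_k) < J^*$ for large $k$, while $(u_k, \varepsilon_k) \to (u^*, 0)$.
\end{proof}

\begin{remark}
In \cite{HuyerNeumaier, LiYu} the constraints are also shifted by an amount depending on $\varepsilon$. Suppose that
$\varepsilon \in [0, 1]$ and that $g_i$ is replaced in $\Delta$ by $g_i - \varepsilon^{\theta} w_i$, where
$2 \theta \ge \alpha + \sigma$. The new violation measure lies between $\Delta / 2 - C \varepsilon^{2\theta}$ and
$2 \Delta + C \varepsilon^{2\theta}$. Hence the proof of Theorem~\ref{ThmMain} applies to this version as well.
\end{remark}

When all feasible controls are regular, the same exponents also preserve local minimizers.

\begin{theorem} \label{ThmLocal}
Let every feasible control be regular, and let $\sigma \le \kappa_q \alpha$. Then $F_{\lambda}$ is exact at every local
minimizer of (\ref{Problem}). Moreover, for every $M \in \mathbb{R}$ and all large $\lambda$, each local minimizer
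$(u, \varepsilon)$ of $F_{\lambda}$ with $F_{\lambda}(u, \varepsilon) \le M$ has $\varepsilon = 0$, and so $u$ is a local
minimizer of (\ref{Problem}).
\end{theorem}

\begin{proof}
Let $u^*$ be a local minimizer of (\ref{Problem}) with trajectory $x^*$. The controls with this trajectory form an affine
set on which $J$ is strictly convex, so $u^*$ is the only minimizer of $J$ on this set. Let $\mathcal{V}$ be the set of
feasible controls with $J(u) < J(u^*)$. It is bounded in $L^2$. Suppose that the trajectories of a sequence in
$\mathcal{V}$ converge uniformly to $x^*$. By (\ref{LSC}), every weak cluster point of this sequence equals $u^*$, and the
convergence is strong. This contradicts local optimality. Thus there is $r > 0$ such that $\max |x - x^*| \ge 2r$ on
$\mathcal{V}$.

Add to $L$ the term $K (|x - x^*(t)|^2 - r^2)_+^2$. This preserves the assumptions and does not change $J$ near $u^*$. The
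trajectories of $\mathcal{V}$ are equicontinuous, so the integral of the new term is at least $c K$ on $\mathcal{V}$. For
large $K$ the control $u^*$ is therefore globally optimal for the new cost, and Theorem~\ref{ThmMain} gives exactness at
$u^*$.

If the second statement fails, then there are $\lambda_k \to \infty$ and local minimizers $(u_k, \varepsilon_k)$ of
$F_{\lambda_k}$ with values at most $M$ and $\varepsilon_k > 0$. Then $\varepsilon_k \to 0$, $\Delta(u_k) \to 0$, and a
subsequence of $u_k$ converges weakly to a feasible control. The derivative of $F_{\lambda_k}$ in $\varepsilon$ vanishes at
$(u_k, \varepsilon_k)$. Together with Proposition~\ref{PrpViolation} this gives
$$
  \lambda_k \sigma \varepsilon_k^{\sigma} = \alpha \varepsilon_k^{-\alpha} \Delta(u_k)
  \le C \varepsilon_k^{\alpha \kappa_q} \le C \varepsilon_k^{\sigma},
$$
which is impossible for large $k$.
\end{proof}

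Elimination of the additional variable, as in \cite{DolgopolikII}, gives the sharp exponents for nonsmooth penalty
functions.

\begin{corollary}
Put $\theta_1 = 1$, $\theta_2 = 4/5$ and $\theta_q = 6/(2q + 3)$ for $q \ge 3$. If every optimal control is regular, then
for large $\lambda$ the global minimizers of $J + \lambda \Delta^{\theta_q / 2}$ on $\mathcal{U}$ are precisely the optimal
controls. No larger exponent has this property for all such problems.
\end{corollary}

\begin{proof}
Note that $\theta_q = 2 \kappa_q / (1 + \kappa_q)$. For $\Delta(u) > 0$, Theorem~\ref{ThmCalm} with
$\mu = \Delta(u)^{1/(1 + \kappa_q)}$ gives $J^* \le J(u) + C \Delta(u)^{\theta_q / 2}$, which proves the first assertion. If
$\theta_q < \theta < 2$, then Young's inequality gives $\lambda \Delta^{\theta/2} \le \Delta / (2\mu) + C_{\lambda} \mu^{\kappa}$
with $\kappa = \theta / (2 - \theta) > \kappa_q$. By (\ref{Lower}), the exponent $\theta$ fails for the corresponding problem
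of Theorem~\ref{ThmLower}. Since $\Delta(u_k) \to 0$ there, all larger exponents fail too.
\end{proof}

Finally, Lemma~\ref{LemEndpoint} shows how singular the multipliers can be at an initial state on the boundary.

\begin{corollary}
Let the terminal state be free, and let $u^*$ be a regular optimal control with trajectory $x^*$. Then there are measures
$\nu_i \ge 0$ on $(0, 1]$, supported where $g_i = 0$, and a function $p$ of locally bounded variation on $(0, 1]$ such that,
a.e. along $(x^*, u^*)$,
$$
  p(t) = \nabla \zeta(x^*(1)) + \int_t^1 (f_x^T p + L_x) \, dr + \sum_i \int_{(t, 1]} \nabla g_i \, d\nu_i, \qquad
  L_u + B^T p = 0,
$$
and
$$
  \int_{(0, 1]} t^{(q_i - 2)_+} \, d\nu_i < \infty \quad \forall i.
$$
In particular, the multipliers have finite mass if $q \le 2$. For every $q \ge 3$ this conclusion can fail.
\end{corollary}

\begin{proof}
Add $|x - x^*(t)|^2$ to $L$. This does not change $L_x$ along $x^*$, and by strict convexity in $u$ it makes $u^*$ the only
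optimal control. By (\ref{LSC}), the solutions of (\ref{Perturbed}) converge to $u^*$ in $L^2$ as $\mu \to 0$. By
Lemma~\ref{LemInterior}, a subsequence of the corresponding functions $p$ converges pointwise, and the measures
$\nu_i \, dt + \nu_i(1) \delta_1$ converge weakly$^*$, locally on $(0, 1]$. Passing to the limit in (\ref{Adjoint}) gives the
two equations. The weighted bound follows from (\ref{Masses}) if $q_i \ge 2$, and from the bound on the mass if $q_i = 1$.
The last assertion is Remark~\ref{RmkNoMultiplier}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ArutyunovAseev} A.~V. Arutyunov and S.~M. Aseev. Investigation of the degeneracy phenomenon of the maximum
principle for optimal control problems with state constraints. \emph{SIAM J. Control Optim.}, 35:930--952, 1997.

\bibitem{BonnansHermant} J.~F. Bonnans and A.~Hermant. Second-order analysis for optimal control problems with pure state
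constraints and mixed control-state constraints. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26:561--598, 2009.

\bibitem{Cannarsa} P.~Cannarsa, R.~Capuani, and P.~Cardaliaguet. $C^{1,1}$-smoothness of constrained solutions in the
calculus of variations with application to mean field games. \emph{Math. Eng.}, 1:174--203, 2019.

\bibitem{DolgopolikI} M.~V. Dolgopolik. Smooth exact penalty functions: a general approach. \emph{Optim. Lett.}, 10, 2016.
arXiv:1801.06567.

\bibitem{DolgopolikII} M.~V. Dolgopolik. Smooth exact penalty functions II: a reduction to standard exact penalty
functions. \emph{Optim. Lett.}, 10, 2016. arXiv:1801.07769.

\bibitem{DolgopolikOC} M.~V. Dolgopolik. Exact penalty functions for optimal control problems II: exact penalisation of
terminal and pointwise state constraints. \emph{Optim. Control Appl. Methods}, 41, 2020. arXiv:1909.09886.

\bibitem{Hager} W.~W. Hager. Lipschitz continuity for constrained processes. \emph{SIAM J. Control Optim.}, 17:321--338,
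1979.

\bibitem{Hartl} R.~F. Hartl, S.~P. Sethi, and R.~G. Vickson. A survey of the maximum principles for optimal control
problems with state constraints. \emph{SIAM Rev.}, 37:181--218, 1995.

\bibitem{Hintermuller} M.~Hinterm\"uller, A.~Schiela, and W.~Wollner. The length of the primal-dual path in
Moreau--Yosida-based path-following methods for state constrained optimal control. \emph{SIAM J. Optim.}, 24:108--126,
2014.

\bibitem{HuyerNeumaier} W.~Huyer and A.~Neumaier. A new exact penalty function. \emph{SIAM J. Optim.}, 13:1141--1158, 2003.

\bibitem{JiangLin} C.~Jiang, Q.~Lin, C.~Yu, K.~L. Teo, and G.-R. Duan. An exact penalty method for free terminal time
optimal control problem with continuous inequality constraints. \emph{J. Optim. Theory Appl.}, 154:30--53, 2012.

\bibitem{Karamzin} D.~Karamzin and F.~L. Pereira. On higher-order state constraints. \emph{SIAM J. Control Optim.}, 61,
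2023.

\bibitem{LiYu} B.~Li, C.~J. Yu, K.~L. Teo, and G.~R. Duan. An exact penalty function method for continuous inequality
constrained optimal control problem. \emph{J. Optim. Theory Appl.}, 151:260--291, 2011.

\bibitem{Robbins} H.~Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third
order. \emph{J. Optim. Theory Appl.}, 31:85--99, 1980.

\bibitem{Widman} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308,
1971.

\bibitem{ZelikinBorisov} M.~I. Zelikin and V.~F. Borisov. \emph{Theory of Chattering Control}. Birkh\"auser, Boston, 1994.

\end{thebibliography}

\end{document}
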